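# D-gap error bounds for strongly monotone set-valued mixed variational inequalities: a sharp threshold and the best constants for the quadratic kernel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Gong, Li and Zhou proved a D-gap error bound for set-valued mixed variational inequalities. It applies only at points where the element attaining the gap function is close to the solution multiplier. We determine when this selection hypothesis can be removed.

We assume that a solution exists. Strong monotonicity (modulus $\delta$), a lower Lipschitz condition on $T$ (constant $L$) and a Lipschitz condition on $g$ are required only relative to that solution. For the kernel $\frac12\|x-y\|^2$, the function $\sqrt{D_{\alpha\beta}}$ is a global error bound for all such problems if and only if $\beta>L^2/(2\delta)$. For convex values every $\beta>\alpha$ works. We find the best constant in both cases. At or below the threshold, under the global monotonicity and Lipschitz assumptions of the earlier paper, the optimal local exponent is $1/4$.

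The error bounds extend to general smooth strongly convex kernels. When the range of $g$ contains $\operatorname{dom}\partial\varphi$, a resolvent algorithm with a gap-minimizing selection converges linearly for all steps below $2\delta/L^2$.

**Keywords:** variational inequality; set-valued mapping; D-gap function; error bound; iterative algorithm

**Mathematics Subject Classification:** 47J20, 49J40, 90C33

## INTRODUCTION

Throughout, $H$ is a real Hilbert space, $g:H\to H$ is a mapping, and $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The mapping $T:H\to2^H$ has nonempty weakly compact values, which need not be convex. The problem $GSMVIP(T,g,\varphi)$ asks for $\bar u\in H$ and $\bar w\in T(\bar u)$ with

$$\langle\bar w,v-g(\bar u)\rangle+\varphi(v)-\varphi(g(\bar u))\ge0\quad\text{for all }v\in H.\tag{1.1}$$

Three special cases have been studied widely.

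(1) A single-valued $T$ gives the general mixed variational inequality.

(2) The choice $g=I$ gives the set-valued mixed variational inequality.

(3) Both restrictions, with $\varphi$ the indicator of a closed convex set, give the classical variational inequality.

For case (3), Fukushima [2] introduced the regularized gap function. Wu, Florian and Marcotte [3] replaced its quadratic term by a general kernel $\phi:H\times H\to\mathbb R$. We use the kernel conditions of [1]:

- **C.1** $\phi$ is of class $C^1$.
- **C.2** $\phi\ge0$.
- **C.3** For some $\lambda>0$, every function $\phi(x,\cdot)-\lambda\|\cdot\|^2$ is convex.
- **C.4** $\phi$ vanishes exactly on the diagonal.
- **C.5** For some $k>0$, every mapping $\nabla_2\phi(x,\cdot)$ is $k$-Lipschitz.

We call $\phi(x,y)=\frac k2\|x-y\|^2$, with $\lambda=k/2$, the *quadratic kernel*.

The D-gap function $D_{\alpha\beta}$, $0<\alpha<\beta$, is the difference of two regularized gap functions. It is due to Peng [4] and to Yamashita, Taji and Fukushima [5], who obtained a global error bound for strongly monotone Lipschitz mappings. Huang and Ng [6] showed that strong monotonicity alone is insufficient. Gap-function error bounds were extended to generalized problems by Solodov [7], to case (2) by Tang and Huang [8], and to further models in [9, 10].

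For (1.1), Zhang, Gong, Li and Zhou [1] make the following global assumption, where $\mathcal H$ is the Hausdorff distance.

**(H)** $T$ has compact values, and for all $u_i\in H$ and $w_i\in T(u_i)$,
$$\langle w_1-w_2,g(u_1)-g(u_2)\rangle\ge\delta\|u_1-u_2\|^2,$$
$$\mathcal H(T(u_1),T(u_2))\le L\|u_1-u_2\|,\qquad\|g(u_1)-g(u_2)\|\le t\|u_1-u_2\|.$$

Given a solution $(\bar u,\bar w)$, their Theorem 4.2 states that

$$D_{\alpha\beta}(u)\ge c_0\|u-\bar u\|^2,\qquad c_0=\frac{\lambda(\beta-\alpha)\delta^2}{(L+\beta kt)^2},\tag{1.2}$$

provided that the element $w_\alpha^*\in T(u)$ attaining the gap function satisfies

$$\|w_\alpha^*-\bar w\|\le\mathcal H(T(u),T(\bar u)).\tag{1.3}$$

Condition (1.3) involves the unknown solution and reduces the estimate to the single-valued one. We study the bound without it. We also replace (H) by conditions A.1 and A.2 below, which compare $u$ only with the solution. Under C.1–C.5, A.1 and A.2, the results are as follows.

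- For arbitrary values, $\sqrt{D_{\alpha\beta}}$ is a global error bound when $\beta>L^2/(4\lambda\delta)$. For convex values it is one for every $\beta>\alpha$, with a constant strictly better than $c_0$ (Theorem 4.1).
- When $\beta\le L^2/(2k\delta)$, the bound can fail even under (H). The optimal local exponent under (H) is then $1/4$ (Theorems 4.2 and 4.3). The two thresholds coincide for the quadratic kernel.
- For the quadratic kernel, all three constants of Theorem 4.1 are best possible (Theorems 4.3 and 4.4).

Section 5 applies the same idea to the resolvent algorithm of [1].

## 2. Definitions and assumptions

We assume C.1–C.5 throughout, and we fix $0<\alpha<\beta$ and a solution $(\bar u,\bar w)$ of (1.1). For $s\in[0,1]$ we always write $\sigma=1-s$.

**Definition 2.1** [1]. For $\gamma>0$ put
$$P_\gamma(u,w)=\max_{v\in H}\{\langle w,g(u)-v\rangle-\varphi(v)-\gamma\phi(g(u),v)\}.$$
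The gap function and the D-gap function are
$$G_\gamma(u)=\varphi(g(u))+\min_{w\in T(u)}P_\gamma(u,w),\qquad D_{\alpha\beta}(u)=\min_{w\in T(u)}P_\alpha(u,w)-\min_{w\in T(u)}P_\beta(u,w).$$
A minimizer of $P_\gamma(u,\cdot)$ on $T(u)$ is denoted by $w_\gamma^*$.

The maximum exists by strong concavity. The minima exist because $P_\gamma(u,\cdot)$ is weakly lower semicontinuous. The function $D_{\alpha\beta}$ is finite and nonnegative, and it equals $G_\alpha-G_\beta$ wherever $\varphi(g(u))<\infty$. All these gap functions vanish at $\bar u$.

**Definition 2.2.** Given $u\in H$, put $d=\|u-\bar u\|$ and $e=g(u)-g(\bar u)$. For positive constants $\delta,L,t$, we consider two conditions at $u$:

- **A.1** $\|e\|\le td$, and $\langle w-\bar w,e\rangle\ge\delta d^2$ for every $w\in T(u)$.
- **A.2** $\|w'-\bar w\|\le Ld$ for at least one $w'\in T(u)$.

If both hold at some $u\ne\bar u$, then $\delta\le Lt$. We therefore assume $\delta\le Lt$ from now on.

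**Remark 2.1.** Assumption (H) implies A.1 and A.2 at every point, and it is much stronger. If $g$ is onto, (H) forces $T$ to be single-valued, by a classical argument (cf. [11]).

Indeed, (H) gives $\delta\|u'-u\|\le L\|g(u')-g(u)\|$. For $w_1,w_2\in T(u)$, choose $u_n$ with $g(u_n)=g(u)+(w_1-w_2)/n$. Then $u_n\to u$, so there are $y_n\in T(u_n)$ with $y_n\to w_2$. Monotonicity gives $\langle y_n-w_1,w_1-w_2\rangle\ge0$, and hence $w_1=w_2$.

In contrast, A.1 and A.2 allow discontinuous multivalued mappings with $g=I$. An example on $\mathbb R$ is $T(u)=\{u,u+\operatorname{sgn}u\}$, with $\varphi=0$ and $\bar u=\bar w=0$.

We now normalize the gap functions. For fixed $u$ put $W=T(u)-\bar w$ and
$$q(r)=\phi(g(u),g(u)-r),\qquad\Theta(r)=\varphi(g(u)-r)-\varphi(g(\bar u))+\langle\bar w,e-r\rangle,$$
$$E_\gamma(f)=\max_{r\in H}\{\langle f,r\rangle-\Theta(r)-\gamma q(r)\},\qquad m_\gamma=\min_{f\in W}E_\gamma(f).$$
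The substitution $v=g(u)-r$ gives $P_\gamma(u,\bar w+f)=E_\gamma(f)+\langle\bar w,e\rangle-\varphi(g(\bar u))$. Therefore

$$G_\gamma(u)=m_\gamma+\Theta(0),\qquad D_{\alpha\beta}(u)=m_\alpha-m_\beta.\tag{2.1}$$

By (1.1), $\Theta\ge0$. Since $\Theta$ is convex and $\Theta(e)=0$,

$$\Theta(sr+\sigma e)\le s\Theta(r)\le\Theta(r)\qquad(r\in\operatorname{dom}\Theta).\tag{2.2}$$

The kernel conditions give $q(0)=0$, $\nabla q(0)=0$ and

$$\lambda\|r\|^2\le q(r)\le\tfrac k2\|r\|^2.\tag{2.3}$$

In particular, $2\lambda\le k$.

**Lemma 2.1.** *If A.2 holds at $u$, then $m_\beta\le L^2d^2/(4\lambda\beta)$.*

**Proof.** Put $f=w'-\bar w$. By $\Theta\ge0$ and (2.3),
$$m_\beta\le E_\beta(f)\le\max_r\{\langle f,r\rangle-\lambda\beta\|r\|^2\}=\frac{\|f\|^2}{4\lambda\beta}.\qquad\blacksquare$$

**Lemma 2.2.** *Let $h:H\to\mathbb R$ be convex with $\nu$-Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. For all $r,z\in H$ and $s\in[0,1]$,*
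$$\alpha h(sr+z)\le s\beta h(r)+\frac{\nu\alpha\beta}{2(\beta-\alpha s)}\|z\|^2.$$

**Proof.** If $\nu=0$, then $h=0$. Let $\nu>0$. We use the standard inequality [12, Theorem 18.15]
$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac1{2\nu}\|\nabla h(y')-\nabla h(y)\|^2.$$
With $y=sr+z$, $a=\nabla h(y)$ and $b=\nabla h(r)$, it gives
$$h(r)\ge h(y)+\langle a,r-y\rangle+\frac{\|b-a\|^2}{2\nu},\qquad0\ge h(y)-\langle a,y\rangle+\frac{\|a\|^2}{2\nu},\qquad h(r)\ge\frac{\|b\|^2}{2\nu}.$$
Add these with weights $\alpha s$, $\alpha\sigma$ and $s(\beta-\alpha)$, and use
$$\alpha\|b-a\|^2+(\beta-\alpha)\|b\|^2\ge\frac{\alpha(\beta-\alpha)}\beta\|a\|^2.$$
The result is
$$s\beta h(r)-\alpha h(y)\ge-\alpha\langle a,z\rangle+\frac{\alpha(\beta-\alpha s)}{2\nu\beta}\|a\|^2.$$
Minimizing the right side over $a$ proves the lemma. ∎

## 3. The gap function and its error bound

For $G_\alpha$, neither (1.3) nor any continuity of $T$ is needed. The proof is the familiar segment argument (compare [3, 6]), and we record it for comparison with Section 4.

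**Theorem 3.1.** *If A.1 holds at $u$, then for every $\alpha>0$,*
$$G_\alpha(u)\ge\max_{0\le\sigma\le1}\{\sigma\delta-\tfrac12k\alpha t^2\sigma^2\}\,\|u-\bar u\|^2.$$

**Proof.** We may assume $\Theta(0)<\infty$. For $f\in W$, test $E_\alpha(f)$ at $r=\sigma e$. By (2.2) and (2.3),
$$E_\alpha(f)+\Theta(0)\ge\sigma\langle f,e\rangle-\tfrac12k\alpha\sigma^2\|e\|^2.$$
Now apply A.1 and (2.1). ∎

## 4. The D-gap function and its error bounds

Put
$$\eta=\delta-\frac{L^2}{4\lambda\beta},\qquad M=L^2+4\lambda(k-\lambda)\alpha\beta t^2,$$
and define
$$c_1=\max_{0\le s\le1}\Big\{\sigma\eta-\frac{k\alpha\beta t^2\sigma^2}{2(\beta-\alpha s)}\Big\},\qquad c(\omega)=\max_{0\le s\le1}\Big\{\sigma\delta-\sigma^2\,\frac{M+4\lambda\alpha s\omega}{4\lambda(\beta-\alpha s^2)}\Big\}.$$
Finally, let $c_2=c(Lt)$ and $c_3=c(\delta)$.

**Theorem 4.1.** *Let A.1 and A.2 hold at $u$.*

*(i) We have $D_{\alpha\beta}(u)\ge c_1\|u-\bar u\|^2$. The constant $c_1$ is positive exactly when $\beta>L^2/(4\lambda\delta)$, and then*
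$$c_1\ge\frac\eta2\min\Big\{1,\frac{\eta(\beta-\alpha)}{k\alpha\beta t^2}\Big\}.$$

*(ii) If $T(u)$ is convex, then $D_{\alpha\beta}(u)\ge c_2\|u-\bar u\|^2$.*

*(iii) If $\|w_\alpha^*-\bar w\|\le L\|u-\bar u\|$, then $D_{\alpha\beta}(u)\ge c_3\|u-\bar u\|^2$.*

*For all $0<\alpha<\beta$ we have $c_3\ge c_2>c_0$, where $c_0$ is the constant in (1.2).*

**Proof.** (i) Let $f\in W$ and $r\in\operatorname{dom}\Theta$. Test $E_\alpha(f)$ at $sr+\sigma e$. By (2.2) and Lemma 2.2 with $h=q$,
$$E_\alpha(f)\ge s\{\langle f,r\rangle-\Theta(r)-\beta q(r)\}+\sigma\langle f,e\rangle-\frac{k\alpha\beta\sigma^2\|e\|^2}{2(\beta-\alpha s)}.$$
Choose $r$ so that the expression in braces equals $E_\beta(f)$, which is at least $m_\beta$. Then use A.1 and minimize over $f$. This gives
$$m_\alpha-m_\beta\ge\sigma(\delta d^2-m_\beta)-\frac{k\alpha\beta t^2\sigma^2}{2(\beta-\alpha s)}\,d^2.$$
By Lemma 2.1, $\delta d^2-m_\beta\ge\eta d^2$. Hence $D_{\alpha\beta}(u)\ge c_1d^2$.

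If $\eta\le0$, then $c_1=0$. If $\eta>0$, the stated lower bound follows by taking $\sigma=\min\{1,\eta(\beta-\alpha)/(k\alpha\beta t^2)\}$.

For (ii) and (iii), we first estimate
$$Q(f,r)=-\sigma\langle f,r\rangle+\beta q(r)-\alpha q(sr+\sigma e).$$
Write $q=\lambda\|\cdot\|^2+h$. Completing the square gives

$$\min_r\{-\sigma\langle f,r\rangle+\lambda\beta\|r\|^2-\lambda\alpha\|sr+\sigma e\|^2\}=-\sigma^2\,\frac{\|f\|^2+4\lambda\alpha s\langle f,e\rangle+4\lambda^2\alpha\beta\|e\|^2}{4\lambda(\beta-\alpha s^2)}.\tag{4.1}$$

Both $h$ and $\frac{k-2\lambda}2\|\cdot\|^2-h$ are convex, so $\nabla h$ is $(k-2\lambda)$-Lipschitz [12, Theorem 18.15]. Moreover, $h\ge0$ and $\beta-\alpha s^2\le2(\beta-\alpha s)$. Lemma 2.2 therefore gives
$$\beta h(r)-\alpha h(sr+\sigma e)\ge-\frac{(k-2\lambda)\alpha\beta\sigma^2\|e\|^2}{\beta-\alpha s^2}.$$
Adding this to (4.1), we obtain, whenever $\|f\|\le Ld$,

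$$Q(f,r)\ge-\sigma^2\,\frac{Md^2+4\lambda\alpha s\langle f,e\rangle}{4\lambda(\beta-\alpha s^2)}.\tag{4.2}$$

(ii) Put $f_\gamma=w_\gamma^*-\bar w$ and $f'=w'-\bar w$, and let $r$ attain $E_\beta(f_\beta)$. The function $E_\beta$ is the conjugate of a proper, lower semicontinuous, strongly convex function. It is therefore differentiable, and $\nabla E_\beta(f_\beta)=r$. Since $f_\beta$ minimizes it on the convex set $W$,
$$\langle f_\beta,r\rangle\le\langle f,r\rangle\qquad(f\in W).$$
In particular, $\langle f_\beta,r\rangle\le s\langle f_\alpha,r\rangle+\sigma\langle f',r\rangle$. Testing $E_\alpha(f_\alpha)$ at $sr+\sigma e$ and using (2.2), we get
$$D_{\alpha\beta}(u)\ge\langle f_\alpha,sr+\sigma e\rangle-\langle f_\beta,r\rangle+\beta q(r)-\alpha q(sr+\sigma e)\ge\sigma\delta d^2+Q(f',r).$$
Now use (4.2) and $\langle f',e\rangle\le Ltd^2$, and maximize over $s$.

(iii) Put $f=w_\alpha^*-\bar w$, and let $r$ attain $E_\beta(f)$. The same test point gives
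$$D_{\alpha\beta}(u)\ge E_\alpha(f)-E_\beta(f)\ge\sigma\langle f,e\rangle+Q(f,r).$$
After (4.2) is inserted, the coefficient of $\langle f,e\rangle$ is $\sigma(\beta-\alpha s)/(\beta-\alpha s^2)\ge0$. We may thus replace $\langle f,e\rangle$ by $\delta d^2$, which proves (iii).

It remains to compare the constants. Since $\delta\le Lt$, we have $c_3\ge c_2$. Put $B=L+\beta kt$. From $4\lambda(k-\lambda)\le k^2$ and $2\lambda\le k$, we get $M+4\lambda\alpha Lt<B^2$. The number $\sigma=2\lambda(\beta-\alpha)\delta/B^2$ lies in $(0,1/4]$, because $B^2\ge4\beta kLt$. Hence
$$c_2>\sigma\delta-\frac{\sigma^2B^2}{4\lambda(\beta-\alpha)}=c_0.\qquad\blacksquare$$

**Remark 4.1.** Part (iii) contains Theorem 4.2 of [1]. The gain in the constant is unbounded: as $\beta\to\infty$ with the other parameters fixed, $c_0\to0$, while $c_1,c_2,c_3$ have positive limits.

Under (H), a weaker estimate holds for all parameters and all values.

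**Theorem 4.2.** *Assume (H), and put*
$$\Delta=\operatorname{diam}T(\bar u),\qquad R(u)=\frac{\sqrt{D_{\alpha\beta}(u)}}{\delta\sqrt{\lambda(\beta-\alpha)}}.$$
*Then for every $u\in H$,*
$$\|u-\bar u\|\le(L+\beta kt)R(u)+\sqrt{\Delta R(u)}.$$

**Proof.** Let $d>0$. By (H), $\|w_\alpha^*-\bar w\|\le Ld+\Delta$. Theorem 4.1 concerns a single point, so we may apply part (iii) and the inequality $c_3>c_0$ with $L+\Delta/d$ in place of $L$. This yields
$$d^2\le\big((L+\beta kt)d+\Delta\big)R(u).$$
Solving this quadratic inequality gives the claim. ∎

Near the solution, this is an error bound with exponent $1/4$. The next theorem shows that the exponent cannot be raised for small $\beta$.

**Theorem 4.3.** *Let $H=\ell^2$, $0<\delta\le Lt$ and $0<\alpha<\beta$. In each of the following cases there is a problem satisfying (H), with solution $\bar u=\bar w=0$, and there are points $u_n$ with $\|u_n\|=2^{-n}$ and a constant $C$, such that the stated estimate holds for all $n\ge1$.*

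*(a) If $\phi$ is any kernel satisfying C.1–C.5 and $\beta\le L^2/(2k\delta)$, then*
$$D_{\alpha\beta}(u_n)\le Cn^2\|u_n\|^4.$$
*Thus no bound $\|u-\bar u\|\le C'D_{\alpha\beta}(u)^p$ with $p>1/4$ holds near $\bar u$.*

*(b) If $\phi$ is the quadratic kernel, then*
$$D_{\alpha\beta}(u_n)\le c_1\|u_n\|^2+Cn^2\|u_n\|^4.$$
*Thus $c_1$ is best possible, even under (H).*

*The function $\varphi$ can be chosen either as the indicator of a compact convex set or as a finite Lipschitz function.*

**Proof.** Replacing $(\phi,\alpha,\beta)$ by $(\phi/k,k\alpha,k\beta)$ changes neither $D_{\alpha\beta}$ nor the constants $c_i$. So let $k=1$, and put $\mu=L^2/(2\beta)$.

*Step 1: a parameter.* In case (a), put $\tau=0$. In case (b), consider on $[0,1]^2$ the function
$$\Phi(s,\tau)=\sigma(\delta-\mu)+\tfrac12t^2\big(s\beta\tau^2-\alpha(\sigma+s\tau)^2\big).$$
It is concave in $s$ and convex in $\tau$. Its minimum over $\tau$ is attained at $\tau=\alpha\sigma/(\beta-\alpha s)\in[0,1]$ and equals
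$$\sigma(\delta-\mu)-\frac{\alpha\beta t^2\sigma^2}{2(\beta-\alpha s)}.$$
By the minimax theorem, we can fix $\tau\in[0,1]$ with $\max_s\Phi(s,\tau)=c_1$.

*Step 2: the problem.* Let $(a_n)$ be an orthonormal basis of $H$, and let $\{x_n,y_n,h_n:n\ge1\}$ be an orthonormal system. Define bounded linear maps $g,F$ and a compact set $N$ by
$$ga_n=tx_n,\qquad Fa_n=\frac\delta t\,x_n+\sqrt{L^2-\delta^2/t^2}\;y_n,\qquad N=\{0\}\cup\{h_n/n:n\ge1\}.$$
Put $T(u)=Fu+N$. We have $\|gu\|=t\|u\|$, $\|Fu\|=L\|u\|$ and $\langle Fu,gu\rangle=\delta\|u\|^2$. Also, $N$ is orthogonal to the range of $g$. Hence (H) holds.

Let $d_n=2^{-n}$, $u_n=d_na_n$, $e_n=gu_n$, $f_n=Fu_n$ and $b_n=e_n-f_n/\beta$. Set
$$\xi=\tau\delta-\mu-\tfrac12\beta\tau^2t^2,\qquad\xi'=(L+\alpha t)(t+L/\beta),$$
$$p_n=(1-\tau)e_n+n\xi d_n^2h_n,\qquad p_n'=b_n+n\xi'd_n^2h_n.$$
Let $K$ be the closed convex hull of $0$ and all the points $p_n,p_n'$. It is compact, because these points tend to $0$. Let $\varphi$ be its indicator. Then $(0,0)$ solves (1.1), and
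$$P_\gamma(u_n,w)=\max_{v\in K}\{\langle w,e_n-v\rangle-\gamma\phi(e_n,v)\}.$$

Put $w_n=f_n+h_n/n\in T(u_n)$. Using $\|b_n\|\le(t+L/\beta)d_n$, we find

$$\langle w_n,e_n\rangle=\delta d_n^2,\qquad\langle w_n,e_n-p_n\rangle=(\mu+\tfrac12\beta\tau^2t^2)d_n^2,\qquad\langle w_n,p_n'\rangle\ge\alpha td_n\|b_n\|.\tag{4.3}$$

*Step 3: a lower bound for $P_\beta$.* Taking $v=p_n$ and using (2.3) gives
$$P_\beta(u_n,w_n)\ge\mu d_n^2-\tfrac12\beta\xi^2n^2d_n^4.$$
Every other $w\in T(u_n)$ differs from $f_n$ by a vector orthogonal to $H_n=\operatorname{span}\{x_n,y_n,h_n\}$. For such $w$, taking $v=p_n'$ gives
$$P_\beta(u_n,w)\ge\frac{L^2d_n^2}\beta-\frac\beta2\Big(\frac{L^2d_n^2}{\beta^2}+\xi'^2n^2d_n^4\Big)=\mu d_n^2-\tfrac12\beta\xi'^2n^2d_n^4.$$
With $C=\frac\beta2\max\{\xi^2,\xi'^2\}$, we conclude that

$$\min_{w\in T(u_n)}P_\beta(u_n,w)\ge\mu d_n^2-Cn^2d_n^4.\tag{4.4}$$

*Step 4: an upper bound for $P_\alpha$.* The spaces $H_n$ are mutually orthogonal. So the projection of any $v\in K$ onto $H_n$ has the form $sp_n+s'p_n'$, with $s,s'\ge0$ and $s+s'\le1$. By (4.3),

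$$\langle w_n,e_n-v\rangle\le\big(\sigma\delta+s\mu+\tfrac12s\beta\tau^2t^2\big)d_n^2-s'\alpha td_n\|b_n\|.\tag{4.5}$$

In case (a), we have $\tau=0$, $\delta\le\mu$ and $\phi\ge0$. Hence $P_\alpha(u_n,w_n)\le\mu d_n^2$.

In case (b), projection onto $\operatorname{span}\{x_n,y_n\}$ gives
$$\|e_n-v\|^2\ge\|(\sigma+s\tau)e_n-s'b_n\|^2\ge(\sigma+s\tau)^2t^2d_n^2-2s'td_n\|b_n\|.$$
Together with (4.5), this yields
$$P_\alpha(u_n,w_n)\le\big(\mu+\max_s\Phi(s,\tau)\big)d_n^2=(\mu+c_1)d_n^2.$$

Subtracting (4.4) proves both estimates. In case (a), it follows that $D_{\alpha\beta}(u_n)^p/d_n\to0$ for every $p>1/4$.

*Step 5: a finite $\varphi$.* Consider the concave functions $v\mapsto\langle w,e_n-v\rangle-\gamma\phi(e_n,v)$, for $n\ge1$, $w\in T(u_n)$ and $\gamma\in\{\alpha,\beta\}$. By C.5, their gradients are bounded on $K$ by a common constant $\Lambda$. The value of each function at $v$ therefore exceeds its value at the projection of $v$ onto $K$ by at most $\Lambda\operatorname{dist}(v,K)$. Replacing $\varphi$ by $\Lambda\operatorname{dist}(\cdot,K)$ leaves these values $P_\gamma(u_n,w)$ unchanged, and $(0,0)$ remains a solution. ∎

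**Corollary 4.1.** *Let $\phi(x,y)=\frac12\|x-y\|^2$, and fix $0<\delta\le Lt$ and $0<\alpha<\beta$. The following are equivalent.*

*(1) $\beta>L^2/(2\delta)$.*

*(2) Every problem satisfying A.1 and A.2 at all points admits a constant $C$ such that $\|u-\bar u\|\le C\sqrt{D_{\alpha\beta}(u)}$ for all $u$.*

*(3) Every solvable problem on $\ell^2$ satisfying (H) admits such a bound near its solution.*

**Proof.** Theorem 4.1(i) gives (1)⇒(2), and (2)⇒(3) is immediate. Theorem 4.3(a) gives (3)⇒(1). ∎

**Remark 4.2.** Infinite dimension is necessary for a counterexample under (H). In finite dimension, the bi-Lipschitz map $g$ has closed range, and its range is open by invariance of domain. So $g$ is onto, $T$ is single-valued by Remark 2.1, and Theorem 4.1(iii) applies everywhere.

**Theorem 4.4.** *Let $\phi$ be the quadratic kernel and $H=\mathbb R^2$. Then $c_3$ is best possible, even for single-valued linear $T$ satisfying (H). The constant $c_2$ is best possible among convex-valued $T$ satisfying A.1 and A.2 at all points.*

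**Proof.** Again let $k=1$. Identify $\mathbb R^2$ with $\mathbb C$, and take $g(u)=tu$ and $\bar u=\bar w=0$. We evaluate $D_{\alpha\beta}$ at $u=1$, so $d=1$ and $e=t$. For $|f|=L$ put
$$\Psi(s,r)=\sigma\delta-\sigma\langle f,r\rangle+\tfrac\beta2|r|^2-\tfrac\alpha2|sr+\sigma t|^2.$$
This function is concave in $s$ and convex in $r$. Its minimizer in $r$ is $\sigma(f+\alpha st)/(\beta-\alpha s^2)$. Restrict $r$ to the compact convex hull of these minimizers. By (4.1) and the minimax theorem, there is $r^*$ with
$$\max_s\Psi(s,r^*)=c(\langle f,e\rangle),$$
and $r^*$ is real if $f$ is real.

For $c_3$, take $f=\delta/t+i\sqrt{L^2-\delta^2/t^2}$ and $T(u)=\{fu\}$. Let $\varphi$ be the indicator of the segment from $0$ to $t-r^*$. Then $\Theta$ is the indicator of $\{sr^*+\sigma t:0\le s\le1\}$. Testing $E_\beta(f)$ at $r^*$ gives
$$D_{\alpha\beta}(1)\le\max_s\Psi(s,r^*)=c_3.$$

For $c_2$, take $f=L$ and the corresponding real $r^*$. Put
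$$f_n=\delta/t+in,\qquad T(u)=\operatorname{conv}\{Lu,f_nu\},\qquad r_n=r^*+i(L-\delta/t)r^*/n.$$
Let $\varphi$ be the indicator of the segment from $0$ to $t-r_n$. Conditions A.1 and A.2 hold everywhere, and $\langle w,r_n\rangle=Lr^*$ for all $w\in T(1)$. Consequently,
$$m_\beta\ge Lr^*-\tfrac\beta2|r_n|^2,\qquad m_\alpha\le E_\alpha(f_n)\le\max_s\{sLr^*+\sigma\delta-\tfrac\alpha2(sr^*+\sigma t)^2\}.$$
Thus $D_{\alpha\beta}(1)\le c_2+O(n^{-2})$, and we let $n\to\infty$. ∎

## 5. An algorithm and its convergence

### 5.1 The iterative algorithm

Let $\phi(x,y)=\frac12\|x-y\|^2$, $\rho>0$, $\beta=1/\rho$ and $J_\varphi=(I+\rho\partial\varphi)^{-1}$. The maximum defining $P_\beta(u,w)$ is attained at $v=J_\varphi(g(u)-\rho w)$.

Algorithm 5.2 of [1], which follows Noor's resolvent technique, chooses each $w_{n+1}$ close to $w_n$. Lemma 2.1 suggests using the gap-minimizing element. Assume $\operatorname{dom}\partial\varphi\subset g(H)$, so that the following iteration is well defined.

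**Algorithm 5.1.** Starting from $u_0\in H$, choose $w_n$, $z_{n+1}$ and $u_{n+1}$ such that
$$w_n\in\operatorname*{argmin}_{w\in T(u_n)}P_{1/\rho}(u_n,w),\qquad z_{n+1}=g(u_n)-\rho w_n,\qquad g(u_{n+1})=J_\varphi(z_{n+1}).$$

The rule uses neither the solution nor the element $w'$ of A.2. If $T(u_n)$ is finite, it costs one resolvent and one evaluation of $\varphi$ per element.

### 5.2 Convergence analysis

**Theorem 5.1.** *Let A.1 and A.2 hold at all points, let $\operatorname{dom}\partial\varphi\subset g(H)$, and let $0<\rho<2\delta/L^2$. Put*
$$\theta=\sqrt{1-\rho(2\delta-\rho L^2)/t^2}\in[0,1).$$
*Then Algorithm 5.1 satisfies*
$$\|g(u_{n+1})-g(\bar u)\|\le\theta\|g(u_n)-g(\bar u)\|,\qquad\|u_n-\bar u\|\le\frac{Lt}\delta\,\theta^n\|u_0-\bar u\|.$$
*For this algorithm, neither the factor $\theta$ nor the range of $\rho$ can be improved.*

**Proof.** Use the notation of Section 2 at $u_n$, with $e_n=g(u_n)-g(\bar u)$, $d_n=\|u_n-\bar u\|$ and $f=w_n-\bar w$. The function
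$$r\mapsto\langle f,r\rangle-\Theta(r)-\tfrac\beta2\|r\|^2$$
is $\beta$-strongly concave. Its maximum is $m_\beta$, attained at $r=e_n-e_{n+1}$. Compare this with its value at $r=e_n$ and use Lemma 2.1:
$$\langle f,e_n\rangle-\tfrac\beta2\|e_n\|^2+\tfrac\beta2\|e_{n+1}\|^2\le m_\beta\le\frac{L^2d_n^2}{2\beta}.$$
By A.1,
$$\|e_{n+1}\|^2\le\|e_n\|^2-\rho(2\delta-\rho L^2)d_n^2\le\theta^2\|e_n\|^2.$$
Applying A.1 to the element $w'$ of A.2 gives $\delta d_n\le L\|e_n\|$. Since $\|e_0\|\le td_0$, the second estimate follows.

For sharpness, take $\varphi=0$ and the linear maps $T,g$ from the first example in Theorem 4.4. Then, for every $\rho>0$,
$$\|e_{n+1}\|^2=\big(1-\rho(2\delta-\rho L^2)/t^2\big)\|e_n\|^2.\qquad\blacksquare$$

**Remark 5.1.** For single-valued Lipschitz $T$, this step range and rate are known; see Le, Mazgouri and Théra [13, Theorem 3.1] for strongly monotone pairs. By Remark 2.1, Theorem 5.4 of [1] also concerns single-valued $T$. Theorem 5.1 presupposes a solution, but it retains the rate for discontinuous mappings with nonconvex values.

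The selection rule matters. On $\mathbb C$, take $g=I$, $\varphi=0$, $T(u)=\{u,(1+2i)u\}$ and $\rho=1/2$. Theorem 5.1 applies with $\delta=L=t=1$. Suppose instead that $w_0=(1+2i)u_0\ne0$ and that $w_{n+1}$ is the point of $T(u_{n+1})$ nearest to $w_n$. If $w_n=(1+2i)u_n$, then $u_{n+1}=(\frac12-i)u_n$, and
$$|(1+2i)u_{n+1}-w_n|=\tfrac52|u_n|<\tfrac{\sqrt{37}}2|u_n|=|u_{n+1}-w_n|.$$
So this rule stays on the second branch, and $|u_n|=(\sqrt5/2)^n|u_0|\to\infty$.
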